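# EMPIRICAL LIKELIHOOD CONFIDENCE BANDS WHEN THE ERRORS HAVE INFINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** We study empirical likelihood bands for a regression curve when both error tails are of Pareto type with index $1<\alpha<2$. The design is equally spaced, the kernel is smooth and compactly supported, and the bandwidth $h$ lies between $n^{-1/3}$ and $n^{-\delta}$. An infinite parameter Wilks' theorem holds, but it differs from the classical one at leading order. For each edge of the band the critical value $2\log h^{-1}$ must be divided by $\alpha$ times a positivity parameter of the limiting stable law, and a $\log\log h^{-1}$ term appears. All constants are explicit. The classical calibration has coverage tending to zero, whereas residual bootstrap calibration has asymptotically correct coverage without knowledge of the tails.

**KEY WORDS.** Bootstrap, confidence bands, empirical likelihood, infinite variance, nonparametric regression, Rice's formula, stable law, Wilks' theorem.

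**SHORT TITLE.** Bands with infinite variance.

## 1. INTRODUCTION

Hall and Owen (1989) construct a confidence band for a regression curve by bounding the empirical loglikelihood uniformly over an interval. They select the bound either from an extreme value version of Wilks' theorem or by resampling residuals. Their theory assumes an error moment of order greater than two, although the construction never estimates a variance. What does the band do when there is no variance to estimate?

The usual theory of bands cannot answer this, because it approximates the estimator by a Gaussian process (e.g. Bickel and Rosenblatt 1973; Liu and Wu 2010; Chernozhukov, Chetverikov and Kato 2014). Work on empirical likelihood with infinite variance has concerned finite-dimensional parameters. Peng (2004) restores a chi-squared limit for the mean by modelling the tails parametrically, and Akashi, Liu and Taniguchi (2015) obtain non-standard limits for stable linear processes. The closest analogues of our tail estimate are for self-normalized sums (Logan, Mallows, Rice and Shepp 1973; Shao 1997). Empirical likelihood is not equivalent to such a sum here, since single observations contribute terms of order one. We know of no earlier limit law for its supremum, or exact asymptotics for its tail, in this setting.

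Our answer rests on one observation. In the stable limit, a fractional power $\theta$ of the dual empirical likelihood (Mykland 1995) is a true likelihood ratio. The number $\theta<1$ replaces the exponent 1 of Wilks' theorem. The identity behind this is known in fluctuation theory: $\theta$ is a zero of the Laplace exponent of a Lamperti-stable process (Caballero and Chaumont 2006). The resulting parametric family is irregular, with a singularity of the type studied by Ibragimov and Khasminskii (1981, Chapter 6) and Dachian (2011). Its peaks are not quadratic and its score is stable with index $1+\theta$, which produces the $\log\log$ term. We count peaks by combining exponential tilting with Rice's formula, as Rabinowitz and Siegmund (1997) and Chamandy, Worsley, Taylor and Gosselin (2008) do for regular fields.

Section 2 gives the new Wilks' theorem and Section 3 treats bootstrap calibration. Section 4 discusses the size of the band and an example, Section 5 draws conclusions, and Section 6 contains the proofs.

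## 2. METHODOLOGY

### 2.1. The bands

We observe $Y_i=f_0(x_i)+\epsilon_i$, where $x_i=i/n$ for $1\le i\le n$, and seek a band over a compact interval $I\subset(0,1)$ of length $|I|>0$. Put $K_i=K\{(x-x_i)/h\}$, $\hat f=\sum K_iY_i/\sum K_i$ and $\mu_0=E\hat f$. The empirical loglikelihood ratio $l(f)(x)$ is the infimum of $-2\sum\log(np_i)$ over probability vectors with $\sum p_iK_i\{Y_i-f(x)\}=0$. By duality $l=\max(l_+,l_-)$, where

$$l_\pm(f)(x)=2\sup_{\pm\lambda\ge0}\sum_i\log[1+\lambda K_i\{Y_i-f(x)\}]$$

and $\log y=-\infty$ for $y\le0$. Hall and Owen's bands are

$$F(c)=\{f:l(f)\le c\text{ on }I\},\qquad F(c_+,c_-)=\{f:l_+(f)\le c_+,\ l_-(f)\le c_-\text{ on }I\}.$$

The second is their signed root band, in which $c_+$ fixes the lower edge and $c_-$ the upper. Write $M_\pm=\sup_Il_\pm(\mu_0)$.

### 2.2. Wilks' theorem

We impose the following conditions. The function $f_0$ is bounded. The errors are independent and identically distributed with zero mean, and for some $1<\alpha<2$ and $q_+,q_-,\delta>0$,

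$$\mathrm{pr}(\pm\epsilon_1>y)=q_\pm y^{-\alpha}+O(y^{-\alpha-\delta})\quad\text{as }y\to\infty.\tag{2.1}$$

The kernel is a symmetric probability density, positive on $(-1,1)$ and zero elsewhere, with a Lipschitz second derivative on the whole line; the triweight kernel is an example. Finally, $n^{-1/3}\le h\le n^{-\delta}$.

Let $\theta_+$ be the unique root in $(\alpha-1,1)$ of

$$q_+\sin\pi\theta=q_-\sin\pi(\alpha-\theta),\tag{2.2}$$

and put $\theta_-=\alpha-\theta_+$. Equivalently, $\theta_+/\alpha$ is the probability that the stable limit of the sample mean is negative (Zolotarev 1986).

For $\theta=\theta_\pm$ put $\beta=1+\theta$ and $\gamma=(1-\theta)/(1+\theta)$. Let $k=K'(v)/K(v)$, where $v$ has density proportional to $K^\alpha$. Since $K'^2\le2K\sup|K''|$, we have $Ek^2<\infty$. Define $\Psi(w,\omega)=E(w+i\omega k)^\beta$ for $\operatorname{Re}w>0$, and

$$G(\omega)=\frac1{2\pi}\int_{-\infty}^\infty(e^\Psi\partial_w^2\Psi)(1+iy,\omega)\,dy,\qquad\kappa=\frac1\pi\int_0^\infty\frac{G(0)-G(\omega)}{\omega^2}\,d\omega,$$

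$$B=\frac{\Gamma(1+\alpha)}{\Gamma(1+\theta)\Gamma(2+\theta)\Gamma(\alpha-\theta)},\qquad H=\frac{\kappa B^{2/\beta}}{\alpha\theta^\gamma}.$$

We show in Section 6.3 that $0<H<\infty$. With subscripts indicating the choice of $\theta$, set

$$b_\pm=\log(|I|/h)+\gamma_\pm\log\log h^{-1}+\log H_\pm.$$

**THEOREM 2.1.** *Under the above conditions, for all real $y_+$ and $y_-$,*

$$\mathrm{pr}\left(\tfrac12\theta_+M_+-b_+\le y_+,\ \tfrac12\theta_-M_--b_-\le y_-\right)\to\exp(-e^{-y_+}-e^{-y_-})$$

*as $n\to\infty$. If in addition $f_0''$ is bounded and $nh^5=O(1)$, the same is true with $f_0$ in place of $\mu_0$.*

Thus $\sup_Il(\mu_0)/(2\log h^{-1})\to1/\min(\theta_+,\theta_-)\ge2/\alpha>1$ in probability. The classical critical value is $c=2\log h^{-1}+O(1)$, and so the classical band $F(c)$ has coverage tending to zero at every nominal level.

As a check on the constants, substitute $\alpha=2$ and $\theta=1$ formally. Then $\gamma=0$, $B=1$ and $H=(\int K'^2/\int K^2)^{1/2}/(2\pi)$, which is Hall and Owen's constant $C_0$.

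## 3. BOOTSTRAP CALIBRATION

The constants above depend on $\alpha$ and $q_+/q_-$, which are unknown. We therefore consider Hall and Owen's resampling scheme, unaltered. Draw $\epsilon_1^*,\dots,\epsilon_n^*$ with replacement from the residuals $Y_i-\hat f(x_i)$, centered at their mean. Put $Y_i^*=\hat f(x_i)+\epsilon_i^*$ and $\tilde f=\sum K_i\hat f(x_i)/\sum K_i$, and compute $M_\pm^*=\sup_Il_\pm^*(\tilde f)$ from the $Y_i^*$.

Fix $p,p_+,p_-\in(0,1)$. Let $\hat c_\pm$ be the conditional $p_\pm$-quantile of $M_\pm^*$ given the data, and let $\hat c$ be the conditional $p$-quantile of $\max(M_+^*,M_-^*)$.

**THEOREM 3.1.** *Under the conditions of Section 2.2,*

$$\mathrm{pr}\{\mu_0\in F(\hat c)\}\to p\quad\text{and}\quad\mathrm{pr}\{\mu_0\in F(\hat c_+,\hat c_-)\}\to p_+p_-.$$

*If in addition $f_0''$ is bounded and $nh^5=O(1)$, then $\mu_0$ may be replaced by $f_0$.*

The ordinary bootstrap fails for a mean with infinite variance (Athreya 1987), and the standard remedy is to take smaller resamples (e.g. Hall and LePage 1996). Here the remedy is built in, since each window uses only about $2nh$ draws from $n$ residuals. The substance of the theorem is that this remains accurate for events of probability of order $h$, which determine the supremum.

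## 4. EXAMPLE

### 4.1. The size of the band

The next result shows what is gained by letting the data determine the shape.

**THEOREM 4.1.** *Under the conditions of Section 2.2, if $c_n=O_p(\log n)$ then the region $\{(x,\mu):x\in I,\ l(\mu)(x)\le c_n\}$ has area $O_p\{(nh)^{1/\alpha-1}\log n\}$. On the other hand,*

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathrm{pr}\Big\{\sup_I|\hat f-\mu_0|\le\eta h^{-1/\alpha}(nh)^{1/\alpha-1}\Big\}=0.$$

The first statement applies to both bands of Theorem 3.1. A valid band of constant width about $\hat f$ is therefore larger by a factor of order at least $h^{-1/\alpha}/\log n$.

### 4.2. Example

For Student's $t$ errors with $3/2$ degrees of freedom we have $\theta_\pm=3/4$, and the correct critical value is

$$\tfrac83\log h^{-1}+\tfrac8{21}\log\log h^{-1}+O(1).$$

If instead $\alpha=3/2$ and $q_+/q_-=\sqrt3$, then $\theta_+=5/6$ and $\theta_-=2/3$. The lower edge needs $c_+\sim2.4\log h^{-1}$ and the upper edge needs $c_-\sim3\log h^{-1}$. In the limit, all the error of $F(\hat c)$ occurs at its upper edge.

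## 5. CONCLUSIONS

Under (2.1) the two calibrations of an empirical likelihood band, which agree to first order in the classical case, give different answers, and only the bootstrap is correct. Asymmetry of the tails affects the leading term, which favors the signed root band. We have not treated random design, $q_+q_-=0$, or general regularly varying tails. We give no rate of convergence, and we expect the extreme value limit to be approached slowly.

## 6. PROOFS

Below, $c$ and $C$ are positive constants whose values may change. We use three standard facts about Poisson processes (Last and Penrose 2017).

- The exponential formula states that $E\prod\phi=\exp\int(\phi-1)$, the integral being against the intensity. We also use its compensated limit.
- For $\phi\ge0$, the normalized product is the density of a Poisson process whose intensity is multiplied by $\phi$.
- Mecke's formula states that the expected sum over $j$-tuples of distinct points is the $j$-fold integral, against the intensity, of the expectation with those points added.

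### 6.1. The limit process

Let $\nu(\pm z>y)=q_\pm y^{-\alpha}$ for $y>0$. Let the points $(v,z)$ form a Poisson process with intensity $t\,dv\,\nu(dz)$, and let $Z$ be the zero-mean stable process with jump $z$ at time $v$. With $\zeta=\lambda K(u-v)z$, define

$$\Lambda(u,\lambda)=\lambda\int K(u-v)\,dZ(v)+\sum\{\log(1+\zeta)-\zeta\},\qquad L_\pm(u)=\sup_{\pm\lambda\ge0}\Lambda(u,\lambda).$$

Integration by parts and the local finiteness of $\sum z^2$ show that $e^\Lambda$ is continuous. On the open set where it is finite, $\Lambda$ is twice continuously differentiable and strictly concave in $\lambda$. The process $(L_+,L_-)$ is stationary, and is independent over sets at distance 2 or more. Its law does not depend on $t$, because changing $t$ only rescales $z$.

**PROPOSITION 6.1.** *For each fixed $\ell>0$, as $t\to\infty$,*

$$\mathrm{pr}\Big(\sup_{[0,\ell]}L_\pm\ge t/\theta_\pm\Big)\sim\ell H_\pm t^{\gamma_\pm}e^{-t}.$$

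The proof occupies Sections 6.1–6.4. Reflecting $z$ interchanges the signs, so we take $\theta=\theta_+$. For $0<\operatorname{Re}a<\alpha$,

$$\psi(a)=\int\{(1+z)_+^a-1-az\}\,\nu(dz)=\frac{\alpha\Gamma(-\alpha)}\pi\Gamma(1+a)\Gamma(\alpha-a)\{q_-\sin\pi(\alpha-a)-q_+\sin\pi a\}.$$

Indeed, for $1<a<\alpha$ two integrations by parts reduce each half-line to a beta integral, and the general case follows by analytic continuation. By (2.2) and the reflection formula,

$$\psi(\theta)=0,\qquad\psi'(\theta)=\alpha q_-\Gamma(-\beta)/B>0.\tag{6.1}$$

Also $\psi''(\theta)>0$, and one integration by parts gives

$$\int\{z(1+z)^{a-1}1_{z>-1}-z\}\,\nu(dz)=\alpha\psi(a)/a.\tag{6.2}$$

For $\lambda>0$ put $T=t\lambda^\alpha\int K^\alpha$. Then $Ee^{a\Lambda}=e^{T\psi(a)}$, so $e^{\theta\Lambda}$ is a likelihood ratio. Let $\lambda^*$ be the value of $\lambda$ at which $T\psi'(\theta)=t/\theta$. It does not depend on $t$.

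### 6.2. Localization

Given $\lambda_1$, call a point *small* if $|z|\le(4\lambda_1\sup K)^{-1}$ and *large* otherwise. Let $Z^\circ$ be the compensated sum of the small jumps. In this subsection $v$ is restricted to $[-2,\ell+3]$.

**LEMMA 6.1.** *There are constants $0<\lambda_0<\lambda^*<\lambda_1$ and, for large $t$, an event $\mathcal E$ with $\mathrm{pr}(\mathcal E^c)\le\exp(-t-t^c)$ on which the following hold for all $u,u'\in[0,\ell+1]$.*

(a) *$\Lambda(u,\lambda)=-\infty$ for $|\lambda|\ge\lambda_1$, and $\Lambda(u,\lambda)<\min(t/\theta_\pm)-2$ for $|\lambda|\le\lambda_0$.*

(b) *$\sup|Z^\circ|+\sum_{\rm small}z^2\le Ct$.*

(c) *If $L_+(u)\ge t/\theta_+-1$ then $L_-(u')<t/\theta_--1$, and also $L_+(u')<t/\theta_+-1$ whenever $|u-u'|\ge t^{-1/2}$.*

*Proof.* If $z_2>0$ is small enough, a given interval of length $1/2$ contains points with $z>z_2$ and with $z<-z_2$, except with probability $2e^{-2t}$. This gives the first part of (a) for large $\lambda_1$. Exponential maximal inequalities give (b), except with probability $Ce^{-2t}$.

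Fix $1<\kappa_0<\min(1/\theta_\pm)$. By the exponential formula and Markov's inequality,

$$\sum_{\rm large}\log(1+\lambda_0|z|\sup K)\le\kappa_0t$$

except with probability $\exp\{-(\kappa_0-C\lambda_0)t\}$. Together with (b) this gives $\Lambda\le(\kappa_0+C\lambda_0)t$ for $|\lambda|\le\lambda_0$. Taking $\lambda_0$ small completes (a).

For (c), take two parameter points with $|\lambda|,|\lambda'|\in[\lambda_0,\lambda_1]$ and $\lambda>0$. Put $g=\lambda K(u-v)$ and $g'=\lambda'K(u'-v)$, and let $\theta'=\theta_\pm$ according to the sign of $\lambda'$. By (6.1) and its reflection,

$$Ee^{(\theta\Lambda+\theta'\Lambda')/2}=e^{-t\Delta/2},\qquad\Delta=\iint\{(1+gz)_+^{\theta/2}-(1+g'z)_+^{\theta'/2}\}^2\,\nu(dz)\,dv.$$

If $\lambda'<0$, the range $z>0$ shows that $\Delta\ge c$.

Suppose $\lambda'>0$. At a value of $v$ with $g>g'$, put $d=1-g'/g$. On the range $1<-gz<1+d/2$ the first term vanishes and $1+g'z\ge d/2$. This range contributes at least $cg^\alpha d^\beta\ge c|g-g'|^\beta$, since $\alpha<\beta$ and $g$ is bounded. The case $g<g'$ is symmetric. Moreover $\int(g-g')(v-u')\,dv=\lambda(u-u')$, so $\int|g-g'|\ge c|u-u'|$. Hence $\Delta\ge c|u-u'|^\beta$. In either case relevant to (c), therefore, $t\Delta\ge ct^{(1-\theta)/2}$.

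Now take a parameter grid of mesh $t^{-N}$, where $N=4/\min\theta_\pm$. At a grid point let $\bar\Lambda$ be $\Lambda$ with each large factor $1+gz$ replaced by $1+gz+Ct^{-N}|z|$. By (b), $\Lambda\le\bar\Lambda+o(1)$ throughout the adjacent cells. Since $y_+^{\theta/2}$ is Hölder continuous and $\int_{\rm large}|z|\,d\nu<\infty$, this replacement changes the logarithm of the expectation above by $O(t^{-1})$. Markov's inequality and a union bound show that, given (a) and (b), the additional probability that (c) fails is at most $Ct^{4N}\exp(-t-ct^{(1-\theta)/2})$. ∎

### 6.3. The Rice integral

Where $\Lambda$ is finite and $\lambda>0$, put $\xi=\zeta/(1+\zeta)$ and

$$S=\lambda\partial_\lambda\Lambda,\qquad U=\partial_u\Lambda,\qquad J=-\lambda^2\partial_\lambda^2\Lambda=\sum\xi^2,\qquad V=\sum_{{\rm large},\,|v-u|\le2}\frac{|z|}{1+\zeta}.$$

Set $\tau=t/\theta$, $r=(B\tau)^{-1/\beta}$ and $\Omega=t^\gamma e^{-t}$. Note that $tr^2\to0$ and $r^{-2}t^{-1}\asymp t^\gamma$.

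Fix $\eta>0$ with $\eta'=(1+\lambda_1)\eta<1$, and let $R=[\tau-\eta,\tau+\eta]\times[-\eta,\eta]$. Write $1_R$ for the indicator that $(\Lambda-S,S/\lambda)\in R$, and define

$$\mathcal I(W)=\int_{\lambda_0}^{\lambda_1}E(W\lambda^{-2}J1_R)\,d\lambda.$$

**LEMMA 6.2.** *With $U^-=\max(-U,0)$, and uniformly in $u\in[0,\ell+1]$,*

$$\mathcal I(1)\le Cr\Omega,\qquad\mathcal I(U^2)\le C\Omega/r,\qquad\mathcal I(V)\le Ctr\Omega,\qquad\mathcal I(|U|1_{\mathcal E^c})=o(\Omega),\tag{6.3}$$

$$\mathcal I(U^-)=\{1+O(\eta)+o(1)\}\,|R|\,H\Omega.\tag{6.4}$$

*Proof. Step 1: the transform.* The nonzero values $\zeta$ form a Poisson process with intensity $T\nu$. They carry independent marks $K'(u-v)/K(u-v)$, distributed as $k$. The variables $\Lambda$, $S$ and $J$ depend only on the $\zeta$'s, while $U=\sum k\xi$, the sum being a limit over $|\zeta|>\varepsilon$. Since $k$ is symmetric,

$$E(U^2\mid\zeta\text{'s})=E(k^2)J.\tag{6.5}$$

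By the exponential formula and (6.2), $E\exp(a\Lambda+rwS+ir\omega U)=e^\Phi$, where, with $b=r(w+i\omega k)$,

$$\Phi=T\psi(a)+\frac{Trw\alpha\psi(a)}a+T\,E\int_{\zeta>-1}(1+\zeta)^a(e^{b\xi}-1-b\xi)\,\nu(d\zeta).$$

Let $a-\theta=O(t^{-1/2})$, let $\omega$ be fixed, and let $w$ lie in a compact subset of the open right half-plane. The second term is $O(t^{1/2}r)\to0$. In the third term the bracket is at most $C\min(|b\xi|,|b\xi|^2)$ in modulus, so the range $\zeta>-1/2$ contributes $O(tr^2)\to0$. In the remaining range substitute $1+\zeta=ry$, and use dominated convergence with

$$\int_0^\infty y^\theta(e^{-w/y}-1+w/y)\,dy=\Gamma(-\beta)w^\beta.$$

In view of (6.1) this gives, uniformly in $\lambda\in[\lambda_0,\lambda_1]$,

$$\Phi=T\psi(a)+\{T\psi'(\theta)/\tau\}\Psi(w,\omega)+o(1).\tag{6.6}$$

By analyticity, (6.6) may be differentiated in $w$.

*Step 2: concentration.* For $s\in\{0,\pm t^{-1/2}\}$ let $Q$ have density proportional to $\exp\{(\theta+s)\Lambda+rS\}$. Under $Q$ the intensity is multiplied by $(1+\zeta)_+^{\theta+s}e^{r\xi}$, and (6.5) remains true. The domination in Step 1 shows that $(r\xi)^{2j}$ has bounded integral against this intensity, for each fixed $j\ge1$. We claim that for $(p,y)$ in any fixed bounded set,

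$$|E_Qe^{i(p\Lambda+yS)}|\le C\exp\{-ct(p^2+|y|^\beta)\}.\tag{6.7}$$

Minus the logarithm of the left side is the integral of $1-\cos\{p\log(1+\zeta)+y\xi\}$ against the intensity. A sufficiently short interval $0<\zeta<c$ contributes at least $ct(p^2+y^2)$, because $\log(1+\zeta)$ and $\xi$ are linearly independent there. This proves (6.7) unless $r\le|y|\le1/4$ and $p^2\le c_0|y|^\beta$, where $c_0$ is a small constant. In that case use $|y|\le1+\zeta\le2|y|$. On this interval $1/4\le|y\xi|\le1$ and $|p\log(1+\zeta)|\le1/8$, and the interval has mass at least $ct|y|^\beta$. This proves the claim.

The indicator of a bounded set is dominated by a nonnegative integrable function with compactly supported Fourier transform. So (6.7) implies that $(\Lambda,S)$ falls in any translate of a fixed bounded set with $Q$-probability at most $Crt^{-1/2}$.

*Step 3: upper bounds.* Adding a point merely translates $(\Lambda,S)$. Mecke's formula and Step 2 therefore give

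$$E_Q\{(r^2J)^j1_R\}\le Crt^{-1/2}\quad(j=1,2,3),\qquad E_Q(r^2JV1_R)\le Ct\cdot rt^{-1/2}.$$

The last bound uses the boundedness of $(r\xi)^2e^{r\xi}$, and that of

$$\int_{{\rm large},\,gz>-1}|z|(1+gz)^{\theta+s-1}\,\nu(dz)$$

for bounded $g\ge0$. To see the latter, note that $gz\ge-1/2$ contributes $O(1)$ and the rest contributes $O(g^{\alpha-1})$.

Choose $s=\pm t^{-1/2}$ with sign opposite to that of $T\psi'(\theta)-\tau$. By (6.6), the original probability is at most

$$Ce^{-t}\exp\{-|T\psi'(\theta)-\tau|\,t^{-1/2}\}\tag{6.8}$$

times $Q$ on the event $1_R=1$. The integral of (6.8) over $\lambda$ is at most $Ct^{-1/2}e^{-t}$. With (6.5), this yields the first three bounds in (6.3).

It also yields $\int E\{(|U|J)^{3/2}1_R\}\,d\lambda\le t^Ce^{-t}$. Hölder's inequality now gives

$$\mathcal I(|U|1_{\mathcal E^c})\le t^Ce^{-2t/3}\,\mathrm{pr}(\mathcal E^c)^{1/3}=o(\Omega).$$

*Step 4: a local limit theorem.* We follow the method of Stone (1965). Put $\sigma_t^2=T\psi''(\theta)$, and let $t\to\infty$ with $y_0=\{T\psi'(\theta)-\tau\}/\sigma_t$ fixed, so that $\lambda\to\lambda^*$. Define a measure $\mathcal N_t$ on $\mathbb R^3$ by

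$$\int\phi\,d\mathcal N_t=r\sigma_tE\{e^{\theta\Lambda+rS}J\,\phi(\Lambda-\tau,S,rU)\}.$$

Mecke's formula gives $E\{r^2J\exp(a\Lambda+rwS+ir\omega U)\}=e^\Phi\partial_w^2\Phi$. Take $a=\theta+ip/\sigma_t$ and $w=1+iy$. By (6.6),

$$e^{-ip\tau/\sigma_t}e^\Phi\partial_w^2\Phi\to e^{ipy_0-p^2/2}(e^\Psi\partial_w^2\Psi)(1+iy,\omega).$$

While $(p/\sigma_t,ry)$ stays bounded, the left side is dominated by $C_\omega\exp\{-c(p^2+|y|^\beta)\}$. This follows from (6.7), the boundedness of $\partial_w^2\Phi$, and the inequality

$$1-\cos(A+A')\ge\tfrac12(1-\cos A)-\tfrac12A'^2,$$

applied with $A'=r\omega k\xi$.

Let $\varphi$ be the standard normal density. For any continuous integrable $\phi$ on $\mathbb R^2$ with compactly supported Fourier transform, Fourier inversion now gives

$$\int\phi(y_1,y_2)e^{i\omega y_3}\,d\mathcal N_t\to\varphi(y_0)G(\omega)\int\phi.$$

Fix one strictly positive such $\phi_0$, and apply this to $\phi_0e^{i(b_1y_1+b_2y_2)}$. By Lévy's continuity theorem, $G$ is the Fourier transform of a finite measure $\rho$, and $\phi_0\,d\mathcal N_t$ converges weakly to $\varphi(y_0)\phi_0\,dy_1\,dy_2\,\rho(dy_3)$.

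Step 3 bounds the second moment of $y_3$ when $(y_1,y_2)$ is bounded. So $y_3^-$ is uniformly integrable there, and $\rho$ has finite second moment. Since $G$ is even, $\int y_3^-\,d\rho=\frac12\int|y_3|\,d\rho=\kappa<\infty$. Hankel's formula gives $G(0)=\theta/\Gamma(1/\beta)>0$. Also $G(\omega)\to0$ as $\omega\to\infty$, because $\partial_w^2\Psi$ is bounded on $\operatorname{Re}w=1$ and

$$\operatorname{Re}\Psi(1+iy,\omega)\le C-c(|y|^\beta+|\omega|^\beta).$$

Hence $\rho$ is not concentrated at zero, and $\kappa>0$.

The event $1_R=1$ confines $(\Lambda-\tau,S)$ to a parallelogram of area $\lambda|R|$, on which $e^{-\theta\Lambda-rS}=\{1+O(\eta)\}e^{-t}$. Therefore

$$E(U^-\lambda^{-2}J1_R)=\{1+O(\eta)+o(1)\}\frac{|R|\kappa\varphi(y_0)e^{-t}}{\lambda r^2\sigma_t}.$$

Now $d\lambda/\lambda\sim\sigma_t\,dy_0/(\alpha\tau)$, and (6.8) justifies integration over $y_0$. Since $\kappa/(\alpha\tau r^2)=Ht^\gamma$, we obtain (6.4). ∎

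### 6.4. Proof of Proposition 6.1

The map $(u,\lambda)\mapsto(\Lambda-S,S/\lambda)$ has absolute Jacobian $|U|J/\lambda^2$. We use the area formula (Federer 1969, 3.2.5): for a continuously differentiable map of the plane, the integral of the absolute Jacobian over a Borel set equals the integral of the number of preimages in that set. In particular, almost every point has no preimage with $U=0$.

For $(\tau',\sigma)\in R$ put

$$L^\sigma(u)=\max_{\lambda_0\le\lambda\le\lambda_1}\{\Lambda(u,\lambda)-\sigma\lambda\}.$$

Then $e^{L^\sigma}$ is continuous. On $\mathcal E$ we have

$$L_+(u)\ge\tau+\eta'\ \Longrightarrow\ L^\sigma(u)\ge\tau'\ \Longrightarrow\ L_+(u)\ge\tau-\eta'.$$

By concavity and Lemma 6.1(a), the preimages of $(\tau',\sigma)$ with $\lambda\in[\lambda_0,\lambda_1]$ are, on $\mathcal E$, the points $u$ with $L^\sigma(u)=\tau'$, each paired with its unique maximizing $\lambda$.

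*Upper bound.* Suppose that $\mathcal E$ holds and $L_+(u)\ge\tau+\eta'$ for some $u\in[0,\ell]$. By Lemma 6.1(c), $L^\sigma(u+t^{-1/2})<\tau'$. The last point of $[u,u+t^{-1/2}]$ at which $L^\sigma=\tau'$ gives a preimage with $U\le0$. The area formula therefore yields

$$|R|\,\mathrm{pr}\Big(\sup_{[0,\ell]}L_+\ge\tau+\eta'\Big)\le(\ell+t^{-1/2})\,\mathcal I(U^-)+o(\Omega).\tag{6.9}$$

*Lower bound.* Call $(u,\lambda)$ *steep* if $U\le-1/(r\log t)$ and $V\le t\log t$. By (6.3) and the Cauchy–Schwarz inequality, restricting $\mathcal I(U^-)$ to steep points and to $\mathcal E$ changes it by $o(\Omega)$. We show that on $\mathcal E$ each $(\tau',\sigma)$ has at most one steep preimage with $u\in[0,\ell]$.

Let $(u,\lambda)$ be such a preimage. For a function $g$ of $v$ define

$$\Xi[g]=\int g\,dZ-\sum g(v)z\xi,$$

with $\xi$ evaluated at $(u,\lambda)$. This is the compensated sum of $g(v)z/(1+\zeta)$. Thus $\Xi[K(u-\cdot)]=\sigma$ and $\Xi[K'(u-\cdot)]=U/\lambda$. Concavity of the logarithm gives

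$$\Lambda(u',\lambda')\le\Lambda(u,\lambda)+\lambda'\Xi[K(u'-\cdot)]-\lambda\sigma.$$

Let $0<d=u'-u\le t^{-1/2}$. The remainder $g=K(u'-\cdot)-K(u-\cdot)-dK'(u-\cdot)$ has supremum and total variation at most $Cd^2$. Treating small points by Lemma 6.1(b) and large points by $V$, we get $|\Xi[g]|\le Cd^2(t+V)$. Hence for $\lambda'\in[\lambda_0,\lambda_1]$ and large $t$,

$$\Lambda(u',\lambda')-\sigma\lambda'\le\tau'+\lambda'd\,(U/\lambda+Ct^{1/2}\log t)<\tau',$$

because $1/r\asymp t^{1/\beta}$ and $\beta<2$. So there is no preimage in $(u,u+t^{-1/2}]$, and Lemma 6.1(c) excludes preimages further away. The area formula now gives

$$|R|\,\mathrm{pr}\Big(\sup_{[0,\ell]}L_+\ge\tau-\eta'\Big)\ge\ell\,\mathcal I(U^-)-o(\Omega).\tag{6.10}$$

The law of $L_+$ does not depend on $t$. Apply (6.4), (6.9) and (6.10) with $t$ replaced by $t\mp\theta\eta'$, and let $\eta\downarrow0$. ∎

### 6.5. Proof of Theorem 2.1

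*The limit process.* Divide $I/h$ into blocks of length $\ell$, separated by gaps of length 2, and consider the levels $(b_\pm+y_\pm)/\theta_\pm$. By Proposition 6.1, $L_\pm$ exceeds its level in a given block with probability asymptotic to $\ell he^{-y_\pm}/|I|$. By Lemma 6.1(c), both do so with probability $o(h)$. The blocks are independent, and the gaps contribute total probability $O(1/\ell)$. Letting $\ell\to\infty$ shows that the pair $2\sup_{I/h}L_\pm$ has the limit law claimed for $M_\pm$.

It remains to transfer this to the data, which we do in a form that also covers the bootstrap. From now on

$$t=\log h^{-1}\asymp\log n,\qquad m=nh,\qquad v_i=i/m,$$

and $N$ is a sufficiently large constant depending only on $\alpha$ and $q_\pm$.

**PROPOSITION 6.2.** *For each $n$ let $X_1,\dots,X_n$ be independent with common distribution $F_n$ and zero mean, and put $\nu_n=(m/t)F_n$. Let $d_i(u)$ be nonrandom. Suppose that for some $\delta_1>0$ and all large $n$:*

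(i) *$\nu_n(|z|>y)\le t^2y^{-\alpha}$ for all $y>0$;*

(ii) *$|\nu_n(\pm z>y)-q_\pm y^{-\alpha}|\le n^{-\delta_1}$ for all $y\ge t^{-N}/2$;*

(iii) *$\sum_{|v_i-u|\le1}d_i(u)^2+|\sum_iK(u-v_i)d_i(u)|\le n^{-\delta_1}$ for all $u\in I/h$.*

*Define*

$$L_{n\pm}(u)=\sup_{\pm\lambda\ge0}\sum_i\log[1+\lambda K(u-v_i)\{X_i+d_i(u)\}].$$

*Then the pair $2\sup_{I/h}L_{n\pm}$ has the limit law claimed for $M_\pm$.*

*Proof.* We may assume that $\delta_1<1/2$. For $|z|>t^{-N}$ define

$$\chi(z)=F_n^{-1}(1-tq_+z^{-\alpha}/m)\quad(z>0),\qquad\chi(z)=F_n^{-1}(tq_-|z|^{-\alpha}/m)\quad(z<0).$$

By (i) and (ii), $|\chi(z)|\le Ct^2|z|$, and $|\chi(z)-z|\le n^{-\delta_1/2}$ when $|z|\le t^N$.

Generate the $X_i$ by the quantile transformation. Call $i$ *marked* if its uniform variable lies in one of the two tail intervals used to define $\chi$. This has probability $p_n=(t/m)\nu(|z|>t^{-N})$. Since $np_n^2\to0$, we may couple the sample with the Poisson process so that the following holds with probability tending to one. The marked $i$ correspond one-to-one to the points $(v,z)$ with $0<v\le v_n$ and $|z|>t^{-N}$, in such a way that $v_{i-1}<v\le v_i$ and $X_i=\chi(z)$.

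Let $X_i^\circ=X_i$ for unmarked $i$ and $X_i^\circ=0$ otherwise. Put $b_0=\int_{|z|>t^{-N}}z\,d\nu$. The zero mean and (i) give

$$|X_i^\circ|\le2t^{-N},\qquad mEX_i^\circ=-tb_0+O(t^{3-N(\alpha-1)})+o(1),\qquad mE(X_i^\circ)^2\le Ct^{3-N(2-\alpha)}.$$

There are $O(e^t)$ unit intervals of $v$. For large $N$, Bernstein's maximal inequality and a union bound show that, with probability tending to one, all of the following hold.

- In every unit interval the centered partial sums of the $X_i^\circ$, and the sum of their squares, are at most $t^{-3}$ in absolute value. The same is true of the Poisson jumps with $|z|\le t^{-N}$.
- Every unit interval contains at most $t^C$ marked points.
- As in Lemma 6.1(a), only $|\lambda|\le\lambda_2$ is feasible for either process, where $\lambda_2$ is a constant.

We work on this event. Call a point *huge* if $|z|>t^N$. Let $\Lambda^\flat$ and $\Lambda_n^\flat$ be the two loglikelihoods with the logarithmic terms of huge points omitted. Let $L^\flat$ and $L_n^\flat$ be their maxima over $0\le\lambda\le\lambda_2$; the other sign is treated identically. Taylor expansion, summation by parts and (iii) give, uniformly in $u$ and $\lambda$,

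$$\Lambda^\flat=-\lambda tb_0+\sum\log(1+\zeta)+o(1),\qquad\Lambda_n^\flat=-\lambda tb_0+\sum\log(1+\zeta')+o(1).$$

Both sums run over the same points, at most $t^C$ in number, and $|\zeta'-\zeta|\le n^{-\delta_1/3}$. If $1+\zeta>0$, then

$$1+(1-t^{-2})\zeta'\ge\{1+(1-t^{-2})\zeta\}(1-t^2n^{-\delta_1/3})\ge(1+\zeta)^{1-t^{-2}}(1-t^2n^{-\delta_1/3}).$$

Shrinking $\lambda$ by the factor $1-t^{-2}$ therefore shows that

$$L_n^\flat\ge(1-t^{-2})L^\flat-o(1),\qquad L^\flat\ge(1-t^{-2})L_n^\flat-o(1).\tag{6.11}$$

Finally we dispose of the huge points. For a unit block of $u$ put $W=\sum\log(1+Ct^2|z|)$, summed over huge points within distance 2 of the block. On the block, $L_+\le L^\flat+W$ and $L_{n+}\le L_n^\flat+W$, with equality if $W=0$.

The variable $W$ is independent of $L^\flat$, and vanishes with probability at least $1/2$. Proposition 6.1 thus gives $\mathrm{pr}(\sup L^\flat\ge y)\le C(1+y_+)e^{-\theta y}$ for all real $y$, the supremum being over the block. Consequently

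$$\mathrm{pr}(W>0,\ \sup L^\flat+W\ge t/\theta-1)\le Cte^{-t}E(e^{\theta W};W>0)\le Ct^{4-N(\alpha-\theta)}e^{-t},$$

which is $o(h)$ for large $N$. So with probability tending to one, $L_+$ and $L_{n+}$ are both less than $t/\theta$ on every block with $W>0$. The levels of interest exceed $t/\theta$ by an amount tending to infinity, and are $O(t)$. Hence (6.11), applied on the other blocks, completes the proof. ∎

To prove Theorem 2.1, put $a_n=(m/t)^{1/\alpha}$ and take

$$X_i=\epsilon_i/a_n,\qquad d_i(u)=\{f_0(x_i)-\mu_0(hu)\}/a_n.$$

Conditions (i) and (ii) follow from (2.1). Condition (iii) holds because $\sum K_id_i=0$ and $m/a_n^2=m^{1-2/\alpha}t^{2/\alpha}$.

If $f_0$ replaces $\mu_0$ under the extra assumptions, the bias is $O(h^2+n^{-1})=O(m^{-1/2})$. Then $|\sum K_id_i|\le Cm^{1/2}/a_n$, and (iii) again holds. ∎

### 6.6. Proof of Theorem 3.1

Truncating each summand at $y$ and applying Chebyshev's inequality shows that, for nonrandom weights,

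$$\mathrm{pr}\Big(\Big|\sum w_j\epsilon_j\Big|>y\Big)\le Cy^{-\alpha}\sum|w_j|^\alpha.\tag{6.12}$$

The centered residuals have the form $\epsilon_i-e_i$, where $e_i=\sum_jw_{ij}\epsilon_j+O(1)$, $|w_{ij}|\le C/m$ and $\sum_j|w_{ij}|\le3$. Therefore

$$\mathrm{pr}(|e_i|>y)\le Cm^{1-\alpha}y^{-\alpha}\quad\text{for }y\ge C.\tag{6.13}$$

Conditionally on the data, take $X_i=\epsilon_i^*/a_n$ and $d_i(u)=\{\hat f(x_i)-\tilde f(hu)\}/a_n$. We check that (i)–(iii) hold with probability tending to one, for small $\delta_1$.

For (i), the expected fraction of centered residuals exceeding $y$ in absolute value is at most $Cy^{-\alpha}$. Apply Markov's inequality at the $O(t)$ dyadic values of $y$ in $[1,n]$. The total failure probability is $O(1/t)$. With probability tending to one, no residual exceeds $n/2$ in absolute value.

For (ii), Doob's inequality for the empirical process shows that replacing the true tails of $\epsilon_1$ by the empirical tails of the $\epsilon_i$ changes $\nu_n(\pm z>y)$ by $O_p(h^{1/2}t^C)$, uniformly in $y\ge t^{-N}/4$. By (6.13), the indices with $|e_i|>a_nn^{-2\delta_1}$ carry expected $\nu_n$-mass at most $Cm^{1-\alpha}n^{2\alpha\delta_1}$. The other $e_i$ shift the argument $y$ by at most $n^{-2\delta_1}$. All three errors are $o_p(n^{-\delta_1})$.

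For (iii), we have $\sum K_id_i=0$. By (6.12) and Doob's inequality, the largest absolute partial sum of the $\epsilon_i$ is $O_p(n^{1/\alpha})$. Summation by parts gives $\max_i|\hat f(x_i)|=O_p(1+n^{1/\alpha}/m)$. Hence, uniformly in $u$,

$$\sum_{|v_i-u|\le1}d_i^2=O_p\big[t^{2/\alpha}\{m^{1-2/\alpha}+(nh^{1+2/\alpha})^{-1}\}\big].$$

This is polynomially small, because $h\ge n^{-1/3}$ and $\alpha>1$.

Proposition 6.2 applies to every sequence satisfying (i)–(iii). So the conditional law of $\frac12\theta_\pm M_\pm^*-b_\pm$ converges in probability to the limit in Theorem 2.1. Thus $\frac12\theta_\pm\hat c_\pm-b_\pm\to-\log(-\log p_\pm)$ in probability, which gives the result for $F(\hat c_+,\hat c_-)$.

For $F(\hat c)$, use the normalization belonging to the smaller of $\theta_+$ and $\theta_-$. The maxima $\max M_\pm$ and $\max M_\pm^*$ then have a common limit law. It is $\exp(-2e^{-y})$ if $\theta_+=\theta_-$ and $\exp(-e^{-y})$ otherwise. Both laws are continuous and strictly increasing, and the result follows. The statement for $f_0$ follows from the last part of Theorem 2.1. ∎

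### 6.7. Proof of Theorem 4.1

If $l(\mu)(x)\le c_n$, the maximizing weights $w_i=np_i$ satisfy $\sum(w_i-1-\log w_i)\le c_n/2$. Since $w-1-\log w\ge(w-1)^2/\{2\max(w,1)\}$, we get $w_i\le c_n+2$ and $\sum(w_i-1)^2\le(c_n+1)^2$. By the Cauchy–Schwarz inequality, with probability tending to one,

$$|\mu-\mu_0(x)|\le\frac{|\sum K_i\epsilon_i|+(c_n+1)\{\sum K_i^2(Y_i-\mu_0)^2\}^{1/2}}{\sum K_i-(c_n+1)(\sum K_i^2)^{1/2}}.$$

The denominator is asymptotic to $m$, uniformly in $x$. By (6.12), and by truncation at $m^{1/\alpha}$, both $|\sum K_i\epsilon_i|$ and the square root in the numerator have expectation $O(m^{1/\alpha})$. Integrating over $I$ proves the first assertion.

For the second, put $y=\eta n^{1/\alpha}$. Apply Bonferroni's inequality to the events

$$\Big\{K_i|\epsilon_i|>2y,\ \Big|\sum_{j\ne i}K_j\epsilon_j\Big|\le y\Big\}.$$

With (2.1) and (6.12) this gives $\mathrm{pr}(|\sum K_i\epsilon_i|>y)\ge ch\eta^{-\alpha}$ for large $n$. There are at least $c/h$ points of $I$ with disjoint windows. The limit superior in the theorem is therefore at most $\exp(-c\eta^{-\alpha})$. ∎
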